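# Intra-class-variance minimization in EDA: the critical condition numbers, the role of the population size, and a repair by medoids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gelly, Ruette and Teytaud showed that, given a prior and in the worst case over increasing transformations of the fitness, the best next generation of λ points minimizes the intra-class variance of the posterior law of the optimum. They expected the resulting algorithm to be free of pathologies. We determine how ill-conditioned the fitness may be before this fails. There are two thresholds, which we compute in every dimension $d\ge2$. In the plane they are the squares of the golden ratio and of $1+\sqrt2$. Below the first, every $\lambda\ge2$ gives linear convergence on convex quadratics, uniformly over priors. Between the two, a large population still does so, but it must be exponential in $d$. Above the second, for every λ, some prior makes the algorithm repeat its first generation forever. Replacing means by medoids restores linear convergence for every condition number.

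## 1 Introduction

A bayesian Estimation-of-Distribution Algorithm (EDA) maintains the law of the optimum conditionally on the observed rankings, and turns this law into a population. Theorem 2' of [4] identifies the best population for one step: it solves the λ-means problem for this law. Repeating this step gives algorithm B of [4]. Its authors note that the one-point version can remain at one place forever. They believe that B does not, and they recommend derandomized generations on the basis of its one-step optimality.

We ask on which fitness functions B converges whatever the prior, and whether a larger population enlarges this class. To our knowledge, the convergence of B has not been analyzed. The closest results are the following:

- Greedy tree-structured quantizers reduce the distortion by repeated clustering [9, 10]. There, the cell containing the target is revealed at each step. A ranking does reveal it on the sphere function, but on other fitnesses the best point need not be the closest to the optimum.
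- Several one-step bayesian designs are consistent for gaussian process priors and observed values [3]. Expected improvement can nevertheless fail on particular functions [11]. The failures below have probability one under the algorithm's own prior.
- Some comparison-based algorithms converge linearly on all increasing transformations of smooth strongly convex functions [5]. A failure of B on this class is therefore not due to the use of comparisons.

The answer depends on the dimension $d$ and the condition number κ through

$$\tau=\frac{\sqrt\kappa-1/\sqrt\kappa}{2\,c_{d-1}},\qquad\text{where}\quad c_k=\frac{\Gamma(k/2)}{\sqrt\pi\,\Gamma((k+1)/2)}\sim\sqrt{\frac2{\pi k}} .$$

We show that on convex quadratics (i) two points per generation suffice if $\tau<1/2$, (ii) the smallest sufficient population is $\exp(\Theta(d))$ for fixed $\tau\in(1/2,1)$, and (iii) no population suffices if $\tau>1$. The threshold $\tau=1$ is also exact for general smooth strongly convex functions.

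Sections 2.1 and 2.2 prove convergence, section 2.3 builds the counterexamples, and section 2.4 repairs the algorithm. Section 3 gives numerical values. We use two classical devices: exchanging one center of a clustering for another, as in [7], and bounding the mass of a ball by the gain from a new center, as in [6].

## 2 Some sharp results for intra-class-variance minimization

**Notations:** Throughout, $d\ge2$ and $\lambda\ge2$. We write $\mathcal F_\kappa$ for the functions on $\mathbb R^d$ that are μ-strongly convex with $L$-Lipschitz gradient, for some $\mu,L$ with $L/\mu=\kappa$. Its quadratic members form $\mathcal Q_\kappa$. The minimizer of $f$ is denoted by $w$. For a unit vector $u$, $\Pi_u$ is the orthogonal projection onto $u^\perp$. If ω is uniform on the unit sphere of $\mathbb R^k$, then $E|\omega_1|=c_k\le1$. We set

$$c=c_{d-1},\qquad \gamma=\frac{\kappa-1}{\kappa+1},\qquad t=\frac{\gamma}{\sqrt{1-\gamma^2}}=\frac{\kappa-1}{2\sqrt\kappa}.$$

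Thus $\tau=t/c$ and $\sqrt\kappa=t+\sqrt{1+t^2}$.

Let $f\in\mathcal F_\kappa$. Since $f(x)-f(w)$ lies between $\frac\mu2|x-w|^2$ and $\frac L2|x-w|^2$,

$$f(x)\le f(y)\ \Longrightarrow\ |x-w|\le\sqrt\kappa\,|y-w|. \tag{1}$$

We also have $(\mu+L)\nabla f(x)\cdot(x-w)\ge\mu L|x-w|^2+|\nabla f(x)|^2$ [8, theorem 2.1.12]. After scaling $f$ so that $\mu+L=2$, this reads

$$|\nabla f(x)-(x-w)|\le\gamma|x-w|. \tag{2}$$

If $u$ is a unit vector with $u\cdot\nabla f(x)\ge0$, then (2) gives $u\cdot(w-x)\le\gamma|w-x|$. Hence

$$u\cdot\nabla f(x)\ge0\ \Longrightarrow\ u\cdot(w-x)\le t\,|\Pi_u(w-x)|. \tag{3}$$

A *prior* on a class $\mathcal F\subset\mathcal F_\kappa$ is the law of a random $f\in\mathcal F$ whose minimizer is bounded. Let $H_n$ be the ranking, ties included, of all points of the generations $X_1,\dots,X_{n-1}$. It takes finitely many values. Let $\nu_n$ be the law of $w$ given $H_n$.

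**Algorithm B** [4]. For $n\ge1$:

- choose a set $X_n$ of at most λ points minimizing the intra-class variance $\int\operatorname{dist}(X_n,w)^2\,d\nu_n(w)$, with any fixed rule for choosing among minimizers;
- evaluate these points and update the ranking.

The run is unchanged when $f$ is replaced by $g\circ f$ with $g$ increasing. All our results therefore hold in the worst case over $g$.

We say that an algorithm *converges linearly on* $\mathcal F$ if there is $C=C(d,\lambda,\kappa)$ such that, for every prior on $\mathcal F$ with $|w|\le1$ and every $\epsilon\in(0,1]$,

$$E\,\#\{n:\operatorname{dist}(X_n,w)>\epsilon\}\le C\ln(2/\epsilon). \tag{4}$$

This bounds the expected hitting time. By (1), it also implies that the best point of $X_n$ tends to $w$ almost surely.

We say that a prior *freezes* B if, whatever the rule for choosing among minimizers, almost surely $X_n=X_1$ for all $n$ and $w\notin X_1$.

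### 2.1 A criterion for linear convergence under an arbitrary prior

For a finite set $X$ and $b\in X$, let $S(X,b)$ be the closure of the set of minimizers of those $f\in\mathcal F$ for which $f(b)=\min_Xf$. Once $b$ is seen to be best in $X$, the optimum is known to lie in $S(X,b)$.

**Proposition 1.** *Consider a deterministic comparison-based algorithm and a prior on $\mathcal F\subset\mathcal F_\kappa$ with $|w|\le1$. Assume that there are constants $K\ge1$ and $\delta\in(0,1]$, and numbers $s_n\ge0$ determined by $H_n$, such that:*

- *(P1) $E[\operatorname{dist}(X_n,w)\mid H_n]\le Ks_n$;*
- *(P2) if $s_n>0$, then for each $b\in X_n$ some $z\in\operatorname{supp}\nu_n$ satisfies $\operatorname{dist}(S(X_n,b),z)\ge\delta(|z-b|+s_n)$.*

*Then (4) holds, with $C$ depending only on $d,\kappa,K,\delta$.*

**Proof:** Fix a run. When $s_n>0$, let $b_n$ be a best point of $X_n$ and let $z_n$ be the point given by (P2). Almost surely, $S(X_n,b_n)$ contains $w$ and the supports of all later posteriors. Therefore

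$$|z_n-w|\ge\delta s_n,\qquad |z_n-z_m|\ge\delta(|z_n-b_n|+s_n)\quad\text{for } m>n.$$

Call $n$ a *hit* if $s_n>0$ and $\operatorname{dist}(X_n,w)\le2Ks_n$. For a hit, (1) gives $|b_n-w|\le2K\sqrt\kappa\,s_n$, so that $|z_n-w|\le2K\sqrt\kappa\,(|z_n-b_n|+s_n)$. With $\delta'=\delta/(2K\sqrt\kappa)$, we get

$$|z_n-z_m|\ge\delta'|z_n-w|\quad\text{for } m>n.$$

Thus the points $z_n$ of the hits that lie in a shell $\{r\le|z-w|<2r\}$ are $\delta'r$-separated. By comparing volumes, there are at most $N=(1+4/\delta')^d$ of them.

Let $a\in(0,1]$. If $s_n>a$, then $\delta a\le|z_n-w|\le2$. So at most $N\log_2(4/(\delta a))$ hits have $s_n>a$. By (P1) and Markov's inequality, a step with $s_n>0$ is a hit with conditional probability at least $1/2$. Hence

$$E\,\#\{n:s_n>a\}\le2N\log_2\frac4{\delta a}. \tag{5}$$

Markov's inequality also gives

$$P(\operatorname{dist}(X_n,w)>\epsilon\mid H_n)\le\min(1,Ks_n/\epsilon)=\int_0^1\mathbf 1\{s_n>v\epsilon/K\}\,dv.$$

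Summing over $n$ and applying (5), the left side of (4) is at most $2N\log_2(12K/(\delta\epsilon))$. □

### 2.2 Linear convergence below the thresholds

Let $X$ minimize the intra-class variance of a compactly supported law ν, and assume that the minimum is positive. Assign each point of $\mathbb R^d$ to a nearest point of $X$. Then $X$ has exactly λ points, and the cell of each $x_j\in X$ has mass $p_j>0$. Otherwise a spare point could be placed in $\operatorname{supp}\nu\setminus X$, which would lower the variance. Moreover $x_j$ is the mean of its cell.

We write $E_j$ for the expectation conditionally on this cell, and $s$ for the smallest distance between two points of $X$.

**Lemma 1.** *Let $i\ne j$ and $u=(x_j-x_i)/|x_j-x_i|$. Then*

$$E_j|\Pi_u(w-x_j)|\le\frac{|x_j-x_i|}c,\qquad E_j|w-x_j|\le\frac{2|x_j-x_i|}c. \tag{6}$$

*Moreover $E\operatorname{dist}(X,w)\le d\sqrt\lambda\,s$.*

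**Proof:** Normalize so that $x_i=0$ and $x_j=u$. Replace $x_j$ by any point $y$, and assign each point of cell $j$ to the nearer of $y$ and $0$. This cannot lower the variance, so

$$E_j(2y\cdot w-|y|^2)_+\le E_j(2u\cdot w-1)=1.$$

Let $\theta\perp u$ be a unit vector and put $a=E_j|\theta\cdot w|$. Adding the inequalities for $y=u+a\theta$ and $y=u-a\theta$ gives

$$2\ge E_j\big(2u\cdot w+2a|\theta\cdot w|-1-a^2\big)=1+a^2.$$

So $E_j|\theta\cdot w|\le1$. Averaging over θ in the unit sphere of $u^\perp$ gives the first inequality of (6).

On cell $j$, the variable $u\cdot w-1$ has mean zero and is at least $-1/2$. Its absolute value therefore has mean at most 1. Since $1+1/c\le2/c$, the second inequality follows.

For the last claim, undo the normalization and choose $i,j$ with $|x_i-x_j|=s$. If $k\in\{i,j\}$, we have just shown that each coordinate of $w-x_k$ in a suitable orthonormal basis has mean absolute value at most $s$ on cell $k$.

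If $k\notin\{i,j\}$, take any unit vector θ and put $a=E_k|\theta\cdot(w-x_k)|$. Replace $x_j$ and $x_k$ by $x_k\pm a\theta$, and assign cell $j$ to $x_i$. This costs $p_js^2$ on cell $j$ and gains $p_ka^2$ on cell $k$. Hence $a\le s/\sqrt{p_k}$.

In all cases $E_k|w-x_k|\le ds/\sqrt{p_k}$. We conclude with $\sum_k\sqrt{p_k}\le\sqrt\lambda$. □

**Theorem 1.**

*(a) If $\tau<1/2$, then B converges linearly on $\mathcal Q_\kappa$ for every $\lambda\ge2$.*

*(b) If $\tau<1$ and $\lambda\ge(500/(1-\tau))^{d+1}$, then B converges linearly on $\mathcal F_\kappa$.*

**Proof:** We apply proposition 1. Put $s_n=0$ if the minimal variance is zero, and otherwise let $s_n$ be the smallest distance in $X_n$. Lemma 1 gives (P1).

For (P2), drop the index $n$, translate so that $b=0$, and write $S=S(X,0)$. We will find a point $x_j\ne0$ of $X$ and a 2-Lipschitz function φ such that

$$\varphi\le0\ \text{ on } S,\qquad E_j\varphi(w)\ge\eta|x_j|, \tag{7}$$

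where $\eta>0$ depends only on τ. This suffices. Indeed, (6) with $x_i=0$ gives $E_j(|w|+s)\le4|x_j|/c$. So some $z\in\operatorname{supp}\nu$ has $\varphi(z)\ge\frac{\eta c}4(|z|+s)$, and (P2) holds with $\delta=\eta c/8$.

In both cases we have $\gamma\le t<c\le1$ and $\gamma<1/\sqrt2$.

*Proof of (a).* Take any $x_j\ne0$ and $u=x_j/|x_j|$. For a quadratic, $f(x_j)-f(0)=x_j\cdot\nabla f(x_j/2)$. By (3), the function

$$\varphi(w)=u\cdot w-|x_j|/2-t|\Pi_uw|$$

is nonpositive on $S$. By (6), $E_j\varphi\ge(1/2-\tau)|x_j|$. This proves (7).

*Proof of (b), first case.* Assume that two distinct nonzero points of $X$ satisfy $|x_i-x_j|\le|x_j|/28$. Let $u=x_j/|x_j|$. If $f(0)\le f(x_j)$, then (2) gives

$$0\le\int_0^1u\cdot\nabla f(ax_j)\,da\le\frac{|x_j|}2-u\cdot w+\gamma\Big(|w-x_j|+\frac{|x_j|}2\Big).$$

So $\varphi(w)=u\cdot w-\frac{1+\gamma}2|x_j|-\gamma|w-x_j|$ is nonpositive on $S$. By (6),

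$$E_j\varphi\ge\frac{1-\gamma}2|x_j|-\frac{2\gamma}c|x_i-x_j|\ge\Big(\frac17-\frac1{14}\Big)|x_j|.$$

*Proof of (b), second case.* Assume that there is no such pair. We look for two points in nearly the same direction and at very different distances from 0.

Put $\zeta=(1-\tau)/100$ and $m=\lceil40\ln(1/\zeta)\rceil+1$, so that $m\le2/\zeta$. The unit sphere is covered by at most $(5/\zeta)^d$ sets of diameter at most ζ. Since $\lambda-1\ge m(5/\zeta)^d$, the set $X$ contains nonzero points $y_1,\dots,y_m$ whose directions are pairwise within ζ. Order them by norm. Then

$$|y_{k+1}|/28<|y_{k+1}-y_k|\le|y_{k+1}|-|y_k|+\zeta|y_{k+1}|.$$

Hence $|y_k|\le\frac{39}{40}|y_{k+1}|$, and so $|y_1|\le\zeta|y_m|$.

Let $x_j=y_m$, $u=y_m/|y_m|$ and $u'=y_1/|y_1|$. If $f(0)\le f(y_1)$, convexity gives $u'\cdot\nabla f(y_1)\ge0$. By (3),

$$\varphi(w)=u'\cdot w-|y_1|-t|\Pi_{u'}w|$$

is nonpositive on $S$. On cell $j$ we have $u\cdot w>0$, and so $|\Pi_{u'}w|\le|\Pi_uw|+\zeta\,u\cdot w$. Using (6) with $x_i=0$,

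$$E_j\varphi\ge\big(1-\zeta-\zeta-t(1/c+\zeta)\big)|x_j|\ge(1-\tau-3\zeta)|x_j|.$$

In both cases, (7) holds with $\eta=(1-\tau)/14$. □

**Remark:** If $\mathcal F$ consists of the translates of a single quadratic with Hessian $A$, then B converges linearly for all κ and λ. Indeed, $\varphi(w)=Ax_j\cdot(w-x_j/2)/|Ax_j|$ satisfies (7) with $\eta=1/(2\kappa)$. Tests on the sphere function, or on a known ellipsoid, thus cannot show the failures below.

### 2.3 Frozen populations above the thresholds

We first show that the constant $1/c$ in lemma 1 is exact. The extremal cells are rings.

**Lemma 2.** *Let $e$ be a unit vector, and let ω be uniform on the unit sphere of a $k$-dimensional subspace of $e^\perp$, with $k\ge1$. Let $\xi=e+\rho\omega$ with $0<\rho<1/c_k$. Then for every $y\in\mathbb R^d$,*

$$E(2y\cdot\xi-|y|^2)_+\le1,$$

*with equality only for $y=e$.*

**Proof:** We claim that any event Ω determined by ω, of probability $p$, satisfies

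$$|E[\omega\mathbf 1_\Omega]|^2\le c_k^2\,p(1-p). \tag{8}$$

This is immediate for $k=1$. For $k\ge2$, the left side is largest, at fixed $p$, when Ω is a cap $\{\omega_1>a\}$. By symmetry we may take $a\in[0,1]$.

Let $\Phi(a)=P(|\omega_1|\le a)$, so that $\Phi'(a)=(k-1)c_k(1-a^2)^{(k-3)/2}$. For the cap, $E[\omega_1\mathbf 1_\Omega]=\frac{c_k}2(1-a^2)^{(k-1)/2}$ and $4p(1-p)=1-\Phi(a)^2$. We must therefore show that

$$G(a)=1-\Phi(a)^2-(1-a^2)^{k-1}\ge0.$$

We have $G'=2\Phi'J$, where $J(a)=a(1-a^2)^{(k-1)/2}/c_k-\Phi(a)$. Moreover $J(0)=0$ and

$$J'(a)=(1-a^2)^{(k-3)/2}\big[(1-ka^2)/c_k-(k-1)c_k\big].$$

The bracket decreases, so $J$ is first nonnegative and then nonpositive. Thus $G$ first increases and then decreases. As $G(0)=G(1)=0$, this proves (8).

Now let $\Omega=\{2y\cdot\xi>|y|^2\}$, and assume $p>0$. The expectation in the lemma equals

$$2y\cdot E[\xi\mathbf 1_\Omega]-p|y|^2\le\frac{|E[\xi\mathbf 1_\Omega]|^2}p\le p+\rho^2c_k^2(1-p)\le1.$$

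Equality requires $p=1$, and in that case the expectation is $1-|y-e|^2$. □

To occupy λ points, we place rings at well-separated scales and give them equal weights in the variance.

Write $\mathbb R^d=U\oplus W$ orthogonally, with $\dim W=k\ge1$. Fix $0<\rho<1/c_k$ and unit vectors $e_1,\dots,e_{\lambda-1}\in U$. For large $M$, set $x_0=0$ and $x_j=M^je_j$. Define:

- $\sigma_0$, the uniform law on a ball centered at 0 of radius at most $1/M$;
- $\sigma_j$ for $j\ge1$, the uniform law either on the ring $\{M^j(e_j+\rho\omega):\omega\in W,\ |\omega|=1\}$, or on an open neighborhood of this ring of radius at most $M^{j-1}$;
- ν, the probability measure proportional to $\sum_{j=0}^{\lambda-1}M^{-2j}\sigma_j$.

By symmetry, $\sigma_j$ has mean $x_j$.

**Lemma 3.** *For all large $M$, whatever the radii, $X=\{x_0,\dots,x_{\lambda-1}\}$ is the only minimizer of the intra-class variance of ν.*

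**Proof:** Let $M\to\infty$ along any sequence, with any radii and any minimizers $Y$. It suffices to show that $Y=X$ along a subsequence.

Let $M^j\xi_j$ have law $\sigma_j$. For $j\ge1$, the variable $\xi_j$ is bounded and converges in law to $e_j+\rho\omega$. Up to normalization, the variance of $Y$ is

$$E\operatorname{dist}(Y,\xi_0)^2+\sum_{j\ge1}\big(E|\xi_j|^2-G_j\big),\qquad G_j=E\max_{y\in Y}\big(2M^{-j}y\cdot\xi_j-|M^{-j}y|^2\big).$$

The corresponding value for $X$ is at most $(\lambda-1)\rho^2+o(1)$. Hence $Y$ contains a point $y_0$ that stays bounded, and

$$\sum_{j\ge1}G_j\ge\lambda-1-o(1). \tag{9}$$

Label the points of $Y$, and pass to a subsequence along which each $M^{-j}y$ has a limit $y^{(j)}\in\mathbb R^d\cup\{\infty\}$. Say that $y$ *serves* $j\ge1$ if $y^{(j)}\notin\{0,\infty\}$. Each point serves at most one index, and $y_0$ serves none. Moreover

$$\limsup G_j\le E\max_{y\text{ serves }j}\big(2y^{(j)}\cdot(e_j+\rho\omega)-|y^{(j)}|^2\big)_+, \tag{10}$$

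where an empty maximum is zero.

Bound each maximum by a sum. There are at most $\lambda-1$ terms in total, and each is at most 1 by lemma 2. So (9) forces every $y\ne y_0$ to serve some $j$, with $y^{(j)}=e_j$. The right side of (10) then equals 1 if $j$ is served, and 0 otherwise. By (9) again, each $j$ is served by exactly one point $y_j$.

At scale $M^j$, the point $y_j$ tends to $e_j$, and the other points tend to 0 or ∞. The limiting ring is at distance ρ from $e_j$ and $\sqrt{1+\rho^2}$ from 0. Hence, for large $M$, the support of $\sigma_j$ lies strictly inside the cell of $y_j$. The same holds for $j=0$. Each point of a minimizer is the mean of its cell, so $y_j=x_j$ for all $j$. □

**Theorem 2.** *Some prior on $\mathcal Q_\kappa$ freezes B in each of the following cases:*

*(a) $\tau>1/2$ and $\lambda\in\{2,3\}$;*

*(b) $\tau>1$ and λ is arbitrary;*

*(c) $\tau\ge\tau_0>1/2$, $d\ge d_0$ and $\lambda\le\exp(a_0d)$, where $a_0>0$ and $d_0$ depend only on $\tau_0$.*

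**Proof:** Assume first that we have chosen $U$, the $e_j$, a number β and points $q_j\in U$ such that

$$|q_j-e_j|\le\beta<t/c_k,\qquad q_j\cdot e_j<1/2,\qquad q_j\cdot e_i<0\ \text{ for } 1\le i<j. \tag{11}$$

Put $\rho=\beta/t$, and draw $w$ from the law ν above, with rings of zero thickness. Let $f(x)=(x-w)^TA(x-w)$, where $A=I$ on the central ball. When $w=M^j(e_j+\rho\omega)$, take

$$A=I-v\omega^T-\omega v^T+2|v|^2\omega\omega^T,\qquad v=(e_j-q_j)/\rho.$$

Let $a=|v|\le t$. The extreme eigenvalues of $A$ are $1+a^2\pm a\sqrt{1+a^2}$. Their ratio is $(a+\sqrt{1+a^2})^2\le\kappa$, so $f\in\mathcal Q_\kappa$.

For $x\in U$, expanding gives $f(x)=|x-M^jq_j|^2+\text{const}$. Thus, for $i\ge1$,

$$f(x_i)-f(x_0)=M^{2i}-2M^{i+j}\,q_j\cdot e_i.$$

By (11), this is positive for large $M$. Its exact order is $M^{i+j}$ when $i\le j$, and $M^{2i}$ when $i>j$. On the central ball it is asymptotic to $M^{2i}$. So for large $M$, every function in the prior satisfies

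$$f(x_0)<f(x_1)<\dots<f(x_{\lambda-1}). \tag{12}$$

By lemma 3, $X_1=X$. By (12), the ranking carries no information, so $\nu_2=\nu$. By induction, $X_n=X$ for all $n$. Since $\nu(X)=0$, the prior freezes B.

It remains to satisfy (11). In cases (a) and (b), take $U=\mathbb Re$ for a unit vector $e$, so that $t/c_k=\tau$, and take $q_j=(1-\beta)e_j$.

- For (a), choose $1/2<\beta<\min(1,\tau)$, $e_1=e$ and, if $\lambda=3$, $e_2=-e$.
- For (b), choose $1<\beta<\tau$ and $e_j=e$ for all $j$.

For (c), fix $1/2<\beta<\min(1,\tau_0)$ and $\alpha\in(0,1)$ with $\tau_0\sqrt{1-\alpha}>\beta$. Take $\dim U=\lfloor\alpha d\rfloor$. Then $c_{d-1}/c_k\to\sqrt{1-\alpha}$, so $\beta<t/c_k$ for large $d$.

Put $\eta=(\beta-1/2)/2$ and fix a unit vector $e\in U$. On the unit sphere of $\mathbb R^\ell$, the cap $\{\omega_1>\eta^2\}$ has measure at most $\exp(-\ell\eta^4/2)$ [2, lemma 2.2]. Apply this with $\ell=\lfloor\alpha d\rfloor-1$. A greedy choice gives at least $\exp(\ell\eta^4/2)$ unit vectors $u_j\in U\cap e^\perp$ with $u_i\cdot u_j\le\eta^2$ for $i\ne j$. Set

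$$e_j=\eta e+\sqrt{1-\eta^2}\,u_j,\qquad q_j=\tfrac12e_j-2\eta e.$$

Then $|q_j-e_j|\le\frac12+2\eta=\beta$, $q_j\cdot e_j=\frac12-2\eta^2$, and $q_j\cdot e_i\le-\eta^2$ for $i\ne j$. This proves (c), with $a_0=\alpha\eta^4/4$. □

These priors correlate the Hessian with the optimum. The next result shows that B also fails when the shape of the fitness is known and the prior is uniform.

**Theorem 2'.** *If $\tau>1$, there is a single $h\in\mathcal F_\kappa$ with the following property. For every λ, there is a bounded open set such that B is frozen when $f(x)=h(w-x)$ and $w$ is uniform on this set.*

**Proof:** Fix a unit vector $e$ and the convex cone $\Lambda=\{y:\sqrt\kappa\,|\Pi_ey|\le e\cdot y\}$. Let

$$h(y)=|y|^2+(\kappa-1)\operatorname{dist}(\Lambda,y)^2.$$

The squared distance to a closed convex set is convex, with 2-Lipschitz gradient. So $h\in\mathcal F_\kappa$, and its minimizer is 0.

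Write $y_1=e\cdot y$ and $r=|\Pi_ey|$. For $-r/\sqrt\kappa<y_1<\sqrt\kappa\,r$, we have $\operatorname{dist}(\Lambda,y)=(\sqrt\kappa\,r-y_1)/\sqrt{\kappa+1}$, and hence

$$\frac{\partial h}{\partial y_1}=\frac{4\kappa}{\kappa+1}(y_1-tr).$$

When $r>0$, this range contains $y_1=tr$. Therefore, if $\Pi_ew\ne0$, the strictly convex function $a\mapsto h(w-ae)$ is minimal at $a=e\cdot w-t|\Pi_ew|$.

Use lemma 3 with $U=\mathbb Re$, $e_j=e$ and $1/t<\rho<1/c$. On ring $j$, this minimum is at $M^j(1-t\rho)<0$. So (12) holds on thin neighborhoods of the rings. For large $M$, it also holds on the central ball, by (1).

Finally, choose small radii for which the volumes of the ball and of these neighborhoods are proportional to the weights $M^{-2j}$. Then ν is uniform on their disjoint union, and we conclude as in theorem 2. □

**Corollary: critical condition numbers.** *Let*

$$\kappa_d^-=\Big(\tfrac c2+\sqrt{1+\tfrac{c^2}4}\Big)^2,\qquad \kappa_d^+=\Big(c+\sqrt{1+c^2}\Big)^2.$$

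- *$\kappa_d^-$ is the supremum of the κ such that, for every $\lambda\ge2$, B converges under all priors on $\mathcal Q_\kappa$.*
- *$\kappa_d^+$ is the supremum of the κ such that, for some λ, B converges under all priors on $\mathcal Q_\kappa$. The same holds for $\mathcal F_\kappa$.*
- *For fixed $\tau\in(1/2,1)$ and $d\to\infty$, the smallest such λ is $\exp(\Theta(d))$, for both classes.*

**Proof:** The values $\kappa_d^-$ and $\kappa_d^+$ correspond to $\tau=1/2$ and $\tau=1$. Apply theorems 1 and 2. □

**Remark:** Theorem 1 relies on global minimization. In the construction above, for any $\rho>0$ and large $M$, the support of each $\sigma_j$ lies strictly inside the cell of its mean $x_j$. So $X$ is a strict local minimizer, and a fixed point of the k-means iteration. Taking $\rho>1/t$ shows that an implementation which accepts local minima can be frozen for every $\kappa>1$.

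### 2.4 How can the thresholds be removed?

In the counterexamples, B evaluates centers of rings, which are not possible optima. We now forbid such points.

**Algorithm B'.** Proceed as in B, but minimize the intra-class variance over sets $X_n\subset\operatorname{supp}\nu_n$ of at most λ points (medoids).

This costs at most a factor 2 in the one-step criterion, by a standard argument (see e.g. [1]). For each cell of an unconstrained minimizer, the support contains a point $z$ with $|z-x_j|^2\le E_j|w-x_j|^2$, and then $E_j|w-z|^2\le2E_j|w-x_j|^2$.

**Theorem 3.** *B' converges linearly on $\mathcal F_\kappa$ for every $\kappa\ge1$ and every $\lambda\ge2$.*

**Proof:** Define $s_n$ as in theorem 1, and drop the index $n$. We may assume that the minimal variance is positive, so that $X$ has λ points.

For (P2), take any $z\in X\setminus\{b\}$, which now belongs to the support. By (1), every $w\in S(X,b)$ satisfies $|z-b|\le(1+\sqrt\kappa)|z-w|$. Since $s\le|z-b|$, (P2) holds with $\delta=1/(2+2\sqrt\kappa)$.

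For (P1), let $D=E\operatorname{dist}(X,w)$. Deleting one point of a closest pair raises the variance by at most $G=s^2+2sD$. By optimality, adding a point $z$ of the support to the remaining set gains at most $G$. Hence

$$E\big(\operatorname{dist}(X,w)^2-|w-z|^2\big)_+\le G.$$

If $\operatorname{dist}(X,z)\ge r$, the integrand is at least $r^2/2$ on the ball of center $z$ and radius $r/4$. This ball therefore has mass at most $2G/r^2$.

The part of the support where $r\le\operatorname{dist}(X,\cdot)<2r$ is covered by at most $17^d\lambda$ such balls, centered at a maximal $r/4$-separated subset. Summing over dyadic shells gives

$$P(\operatorname{dist}(X,w)\ge r)\le3\cdot17^d\lambda\,G/r^2.$$

Integrating the minimum of this bound and 1, we get $D^2\le12\cdot17^d\lambda\,(s^2+2sD)$. Hence $D\le36\cdot17^d\lambda\,s$, and proposition 1 applies. □

## 3 Numerical values

Table 1 evaluates the formulas of the corollary. Dimensions 10 and 30 are those of the experiments on the sphere function in [4].

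| $d$ | 2 | 3 | 10 | 30 | $d\to\infty$ |
|---|---|---|---|---|---|
| $\kappa_d^-$ | $(3+\sqrt5)/2\approx2.618$ | 1.871 | 1.313 | 1.161 | $1+(1+o(1))\sqrt{2/(\pi d)}$ |
| $\kappa_d^+$ | $3+2\sqrt2\approx5.828$ | 3.320 | 1.716 | 1.347 | $1+(2+o(1))\sqrt{2/(\pi d)}$ |

**Table 1.** Critical condition numbers. In dimension 30, level sets whose longest axis exceeds the shortest by 17% are enough to freeze B for any given population size.

## 4 Conclusion

The belief of [4] that intra-class-variance minimization has no pathological behavior is correct near the sphere function. There, convergence is linear and uniform over priors. It fails beyond explicit condition numbers, which tend to 1 as the dimension grows. For the design of algorithms, this means that:

- an exact posterior and exact one-step optimality do not prevent premature convergence, even on convex quadratics;
- in the worst case over priors, a larger population can at most double the admissible value of $\sqrt\kappa-1/\sqrt\kappa$, and any fixed relative gain requires exponentially many points;
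- randomization is not needed for the repair, since restricting the points to possible optima is enough.

We have not settled the boundary cases $\tau=1/2$ and $\tau=1$, nor the exact threshold for a given $\lambda\ge4$. Our constants in (4) grow at least exponentially with $d$, and we do not know whether they can be made polynomial. It also remains open whether B can fail when the optimum is uniform in a ball and the Hessian is independently and uniformly rotated.
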